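# Private Learning of Hawkes Processes with an Untrusted Decay Rate: Lower Bounds and a Jump in the Minimax Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghassemi et al. estimate a Hawkes process observed for time $T$ while hiding every cluster of related events. Given a prior bound $1-\kappa$ on the branching ratio, they scale their noise to clusters of about $\kappa^{-2}\log T$ events, even when the data are barely self-exciting. We determine how far this noise can be reduced if privacy must hold for every decay rate, as their bound on cluster sizes does.

When $\epsilon^2\kappa T$ is small, it cannot be reduced: every mechanism has error at least of order $\min\{1,\log T/(\kappa^2\epsilon T)\}$, even on Poisson data. When $\epsilon^2\kappa T$ is large, the timestamps can privately certify a better bound on the clusters, and the optimal privacy error is $\min\{\kappa^{-2}\log T,\ \kappa^{-1}\log^2T\}/(\epsilon T)$. Both rates are tight up to constants when the privacy failure probability is a sufficiently high power of $1/T$. The regimes are separated by a polylogarithmic window, across which the minimax error can drop by a power of $T$.

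## 1 Introduction

Hawkes processes model streams in which one event can trigger others, such as infections, trades or posts. The events fall into clusters, each consisting of a spontaneous event and its descendants. A person can be traced through any event in their cluster, so Ghassemi et al. [8] proposed to hide whole clusters.

Their *relation-unaware* learner does not know the clusters. It assumes a bound $\alpha_{\rm upper}=1-\kappa$ on the mean number of children per event. It deduces that, with probability $1-\gamma$, every cluster has $O(\kappa^{-2}\log(T/\gamma))$ events, and calibrates Laplace noise to that size.

The size of a cluster does not depend on the delays between its events, so this bound survives if the assumed decay rate $\beta=1$ is wrong. That robustness is expensive. Branching ratios close to one have been reported in finance [10], so a cautious curator must take $\kappa$ small, and then pays $\kappa^{-2}$ whatever the data look like. We ask whether a mechanism can keep the robustness and use less noise on weakly self-exciting data.

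We make three contributions.

1. We prove two lower bounds for all mechanisms whose privacy holds for every exponential kernel (Section 4). One shows that the calibration of [8], including its logarithm, is optimal when $\epsilon^2\kappa T$ is small.
2. We construct a mechanism that matches the other lower bound when $\epsilon^2\kappa T$ is large (Section 5). It is private for every non-increasing kernel, and up to a logarithm it replaces $\kappa^{-2}$ by $\kappa^{-1}$.
3. We deduce that the exponent of the minimax rate is discontinuous (Section 5.1). For $\kappa=\epsilon=T^{-r}$, the error is $o(T^{-1/3})$ for every $r<1/3$, and is bounded away from zero for every $r>1/3$.

Complete proofs are in the appendix.

### 1.1 Related work

The closest work is [8], which applies random differential privacy [9] to clusters and proves upper bounds only. Zuo et al. [17] give upper bounds for hiding a single event. Requiring privacy under a whole class of dependence models follows the Pufferfish approach [16].

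Herrera-Marín [12] shows, without privacy, that slow excitation is confounded with immigration and that honest confidence intervals for the branching ratio cannot adapt. Our first lower bound uses the same confounding, but has to quantify how much of a sequence can pass for a *single cluster*. Our second lower bound goes through models that are easy to distinguish from the truth without privacy. Critical and nearly critical Hawkes processes are studied in [3, 13].

Among earlier techniques, we use the coupling method for private lower bounds [1], and our use of Fisher information is in the spirit of [4]. Lemma 5 is a Hawkes version of the classical fact that size-biasing a branching process adds immigration [15]. Our mechanism follows the propose-test-release pattern [6]. The new ingredients there are the test and its analysis.

## 2 Preliminaries

**Hawkes processes.** We consider the stationary process with intensity
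$$\lambda^*_t=\mu+\sum_{t_i<t}h(t-t_i),$$
where $h\ge0$ and the branching ratio $\int h$ is less than 1. Equivalently [11], immigrants arrive on $\mathbb R$ at rate $\mu$, and an event at time $s$ has a Poisson process of children with intensity $h(\cdot-s)$. The clusters form a Poisson process $\Xi$, whose intensity measure we call $Q$.

The learner observes the set $S$ of timestamps in $(0,T]$. For a cluster $\Gamma$, we write $|\Gamma|$ for its number of events in $(0,T]$, and $S-\Gamma$ for the sequence without them.

**Differential privacy.** Sequences $S,S'$ are *$\epsilon$-close* for a mechanism $\mathfrak M$ if $\mathbb P(\mathfrak M(S)\in O)\le e^\epsilon\,\mathbb P(\mathfrak M(S')\in O)$ for every output set $O$, and likewise with $S,S'$ exchanged.

**Definition 1** (after [8]). $\mathfrak M$ is *$(\epsilon,\gamma)$-random DP under $(\mu,h)$* if, with probability at least $1-\gamma$, the sequences $S$ and $S-\Gamma$ are $\epsilon$-close for every cluster $\Gamma$.

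Our lower bounds also hold if only the cluster of one uniformly chosen event has to be protected.

## 3 DP modeling with an untrusted decay rate

Fix $0<\mu_{\rm lower}<\mu_{\rm upper}$ and $0<\alpha_0<1$. We require *accuracy* in the model $h(t)=\alpha e^{-t}$ of [8], for
$$\theta=(\mu,\alpha)\in\Theta=[\mu_{\rm lower},\mu_{\rm upper}]\times[0,\alpha_0].$$

We require *privacy* under the two prior bounds from which [8] derives its cluster size:
$$0<\mu\le\mu_{\rm upper},\qquad \int h\le1-\kappa .$$
Let $\mathcal E$ consist of the models satisfying these bounds whose kernel is exponential, with any decay rate. Let $\mathcal D\supset\mathcal E$ consist of those whose kernel is non-increasing. The class $\mathcal D$ includes power laws and mixtures of exponentials.

**Definition 2.** For $\mathcal C\in\{\mathcal E,\mathcal D\}$, the minimax error $\xi^*(\mathcal C)$ is the infimum of those $\xi$ for which some mechanism is $(\epsilon,\gamma)$-random DP under every model in $\mathcal C$ and satisfies
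$$\sup_{\theta\in\Theta}\mathbb P_\theta\big(\|\mathfrak M(S)-\theta\|_\infty>\xi\big)\le 1/10 .$$

Clearly $\xi^*(\mathcal E)\le\xi^*(\mathcal D)$. Put
$$L=\log\frac T\gamma,\qquad B_0=\frac L{\kappa^2},\qquad B_1=\min\Big\{\frac L{\kappa^2},\frac{L^2}{\kappa}\Big\}.$$
Up to a constant, $B_0$ is the cluster size used in [8].

Throughout, $0<\epsilon\le1$, $0<\gamma<1$, $0<\kappa\le\min\{1/2,1-\alpha_0\}$, $L\le T^{1/10}$ and $T\ge T_0$. The threshold $T_0$ and the positive constants $c,C$, which may change from line to line, depend only on $\Theta$.

## 4 Lower bounds

**Theorem 1.** *There is an absolute constant $A$ such that the following holds for $\gamma\le T^{-A}$.*

*(a) For all $\epsilon$ and $\kappa$,*
$$\xi^*(\mathcal E)\ge c\Big(\frac1{\sqrt T}+\min\Big\{1,\frac{B_1}{\epsilon T}\Big\}\Big).$$

*(b) If $\epsilon^2\kappa T\le c/\log^2T$, the same bound holds with $B_0$ in place of $B_1$.*

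*Proof sketch.* We compare two Poisson processes. Their clusters are single events, so the argument uses privacy under other models, with kernel $(1-\kappa)\beta e^{-\beta t}$. About $\beta T$ generations of such a process fit in the window.

For (a), take $\beta T$ of order $\min\{L,1/\kappa\}$. A Poisson sample of about $B_1$ events is then a plausible single cluster, at a likelihood cost much smaller than $1/\gamma$. The mechanism must hide it, so about $1/\epsilon$ such additions go unnoticed.

For (b), we raise $\beta T$ to about $L/\kappa$. The data no longer look Poisson. However, they are a superposition of about $\kappa/\beta$ independent pieces, each of which passes for one cluster. The probability of any output set therefore has variance $O(\epsilon^2\kappa/\beta)$ over the data. The Fisher information for $\log\beta$ is $O(\beta T)$, and the product $O(\epsilon^2\kappa T)$ does not depend on $\beta$. When this product is small, we can raise $\beta$, add about $1/\epsilon$ pieces of about $B_0$ events each, and lower $\beta$ again, without the mechanism noticing. See Sections A.2–A.4. ∎

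## 5 Private estimation of the parameters

**A base estimator.** We replace the sample variance of [8] by a statistic with bounded sensitivity. Let
$$\hat\Psi(S)=\Big(\frac{|S|}T,\ \frac1T\int_0^T\exp\Big(-\sum_{t_i\in S,\ t_i\le t}e^{-(t-t_i)}\Big)dt\Big).$$
Its population version is $\Psi(\theta)=(\lambda,e^{-\lambda J(\alpha)})$, where
$$\lambda=\frac\mu{1-\alpha},\qquad J(\alpha)=\int_0^1\frac{1-\alpha}{r(u)-\alpha}\,du,\qquad r(u)=\frac u{1-e^{-u}} .$$

Let $\mathcal G$ be a $1/T$-net of $\Theta$ with at most $CT^2$ points. The mechanism $\mathfrak M_B$ adds independent Laplace noise of scale $4B/(\epsilon T)$ to both coordinates of $\hat\Psi(S)$. It returns the $\theta\in\mathcal G$ for which $\Psi(\theta)$ is nearest to the result.

**Lemma 1.** *Sequences that differ by at most $B$ events are $\epsilon/2$-close for $\mathfrak M_B$. For $\theta\in\Theta$, its error is at most $C(T^{-1/2}+B/(\epsilon T))$ with probability at least $0.95$.*

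**Certifying that clusters are small.** We test whether the counting function is nearly linear. Split $[0,T]$ into closed cells $I_1,\dots,I_k$ of length $\tau=T/k$. Writing $\operatorname{osc}$ for supremum minus infimum, define
$$S^\circ(t)=|S\cap(0,t]|-\frac tT|S|,\qquad \Phi(S)=\Big(\sum_{i=1}^k\operatorname{osc}(S^\circ;I_i)^2\Big)^{1/2}.$$
For a constant $F$, define the score
$$s(S)=\frac{\Phi(S)}{F\sqrt T}+\frac8{\mu_{\rm lower}}\operatorname{dist}\Big(\frac{|S|}T,\Big[\frac{\mu_{\rm lower}}2,\frac{2\mu_{\rm upper}}{1-\alpha_0}\Big]\Big).$$

The next lemma says that every model either almost never passes the test, or has clusters that are both small and evenly spread.

**Lemma 2.** *There are constants $F,C_1,C_2$ and a constant integer $K$ such that the following holds for $k=K\lceil C_1L\rceil$ and $\kappa\ge1/T$.*

1. *For $\theta\in\Theta$, $\ \mathbb P_\theta(s(S)\le1)\ge0.96$.*
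2. *If $(\mu,h)\in\mathcal D$ and $\int_0^\tau h>1-1/K$, then $\mathbb P(s(S)\le2)\le\gamma T^{-3}$.*
3. *If $(\mu,h)\in\mathcal D$ and $\int_0^\tau h\le1-1/K$, then with probability at least $1-\gamma$ every cluster satisfies $|\Gamma|\le C_2B_1$ and $\Phi(\Gamma)\le C_2L^3/\sqrt\kappa$.*

**The mechanism.** With probability
$$p(S)=\big(1+T^{8(s(S)-3/2)}\big)^{-1},$$
run $\mathfrak M_{C_2B_1}$. Otherwise return a uniformly random point of $\mathcal G$. Call this mechanism $\mathfrak M^*$.

**Theorem 2.** *(a) For all $\epsilon$, $\kappa$ and $\gamma$,*
$$\xi^*(\mathcal D)\le C\Big(\frac1{\sqrt T}+\min\Big\{1,\frac{B_0}{\epsilon T}\Big\}\Big).$$

*(b) If $\epsilon^2\kappa T\ge CL^8$, then $\mathfrak M^*$ attains the same bound with $B_1$ in place of $B_0$.*

*Proof sketch.* Part (a) applies the calibration of [8] to the base estimator. For (b), in case 2 of Lemma 2 the output is almost uniform with or without any one cluster. In case 3, a cluster moves the score by $O(L^3/\sqrt{\kappa T})$, which is small enough for the test itself to be private. See Section A.7. ∎

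### 5.1 Cost of privacy

**Corollary 1.** *Let $\gamma\le T^{-A}$. For both $\mathcal C=\mathcal E$ and $\mathcal C=\mathcal D$,*
$$\xi^*(\mathcal C)\asymp\frac1{\sqrt T}+\min\Big\{1,\frac B{\epsilon T}\Big\},\qquad 
B=\begin{cases}B_0&\text{if }\epsilon^2\kappa T\le c/\log^2T,\\ B_1&\text{if }\epsilon^2\kappa T\ge CL^8.\end{cases}$$
*If $\kappa\ge1/L$, then $B_0=B_1$ and the formula holds for every $\epsilon$.*

Thus distrusting the single parameter $\beta$ costs as much as distrusting the whole shape of a non-increasing kernel. Taking $\gamma=T^{-A}$ gives three further consequences.

- **Fixed $\kappa$.** The factor $\log T$ in the privacy term of [8] cannot be improved.
- **Fixed $\epsilon$.** Up to logarithms, the calibration $B_0$ needs $\kappa\gg T^{-1/2}$ for consistency and $\kappa\gg T^{-1/4}$ for the non-private rate. The true thresholds are $T^{-1}$ and $T^{-1/2}$.
- **The jump.** For $\kappa=\epsilon=T^{-r}$, the minimax error is of order $T^{-1/2}+T^{2r-1}\log^2T$ when $0<r<1/3$, and of order $1$ when $r>1/3$.

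In terms of sample complexity, the observation time needed for a small error $\xi$ is, up to logarithmic factors,
$$\frac1{\xi^2}+\min\Big\{\frac1{\kappa^2\epsilon\xi},\ \frac1{\kappa\epsilon\xi}+\frac1{\kappa\epsilon^2}\Big\}.$$
The term $1/(\kappa\epsilon^2)$ is the one-time cost of privately certifying that the clusters are small.

## 6 Conclusion and Discussion

We have determined how far the cluster-size calibration of [8] can be improved when privacy must not depend on the decay rate. Below the threshold $\epsilon^2\kappa T\approx1$ it is optimal. Above it, one factor of $1/\kappa$ can be exchanged for a logarithm, and no more.

The lower bounds need a polynomially small $\gamma$, and they are proved on the edge $\alpha=0$ of $\Theta$. They do not apply to a curator who is willing to rest privacy on a known $\beta$, or on a known lower bound for $\mu$. We leave open the error inside the polylogarithmic window, the extension of the lower bounds to a fixed $\alpha>0$ under $\mathcal D$, and the extension of Theorem 2(b) to non-monotone kernels.

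## A Appendix

### A.1 Standard tools

**(F1)** For a Poisson process $\Xi$ with intensity $Q$, the Mecke equation and the Poincaré inequality [14, Theorems 4.1 and 18.7] state that
$$\mathbb E\sum_{\Gamma\in\Xi}g(\Xi-\Gamma,\Gamma)=\int\mathbb E\,g(\Xi,\Gamma)\,Q(d\Gamma),\qquad 
\operatorname{Var}g(\Xi)\le\int\mathbb E\big(g(\Xi+\Gamma)-g(\Xi)\big)^2Q(d\Gamma),$$
for non-negative and for square-integrable $g$, respectively.

**(F2)** A point process on $(0,T]$ with conditional intensity $\Lambda$ has likelihood $\prod_i\Lambda_{t_i}\exp(-\int\Lambda)$ [5, §7.2]. Its Kullback–Leibler divergence from the process with intensity $\Lambda'$ is therefore
$$\mathbb E\int\Big(\Lambda\log\frac\Lambda{\Lambda'}-\Lambda+\Lambda'\Big)dt\le\mathbb E\int\frac{(\Lambda-\Lambda')^2}{\Lambda'}\,dt .$$

**(F3)** If $Z$ is a function of independent variables and $Z_i$ is any function of all but the $i$th, then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ (Efron–Stein, [2, Theorem 3.1]).

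**(F4)** With branching ratio $a$, the total size of a cluster has the Borel distribution. Its mean is $(1-a)^{-1}$, its second moment is $(1-a)^{-3}$, and its fourth moment is $O((1-a)^{-7})$. Hence
$$\int|\Gamma|\,dQ=\frac{\mu T}{1-a},\qquad \operatorname{Var}|S|=\int|\Gamma|^2dQ\le\frac{\mu T}{(1-a)^3}.$$

### A.2 Privacy for a prescribed initial state

In Sections A.2–A.4, $\mathfrak M$ is random DP under every model in $\mathcal E$, and $L\ge A\log T$ with $A$ large. Put $a=1-\kappa$ and $w=\mu_{\rm upper}-\mu_{\rm lower}$. Decreasing $\kappa$ or $\epsilon$ can only increase $\xi^*$, and Theorem 1(a) gives a constant bound once either equals $1/T$. We may therefore assume $\kappa,\epsilon\ge1/T$.

Let $\mathfrak B$ be the set of pairs $(S,S')$ for which the laws of $\mathfrak M(S)$ and $\mathfrak M(S+S')$ are more than $1-e^{-\epsilon}$ apart in total variation. For such a pair, $S$ and $S+S'$ are not $\epsilon$-close. For an output set $O$, put $f(S)=\mathbb P(\mathfrak M(S)\in O)$. Outside $\mathfrak B$,
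$$|f(S+S')-f(S)|\le1-e^{-\epsilon}\le\epsilon .$$

Let $\Pi(\lambda)$ be the Poisson process of rate $\lambda$. Suppose that $\lambda,\lambda'\in[\mu_{\rm lower},\mu_{\rm upper}]$ satisfy
$$|\mathbb E_{\Pi(\lambda)}f-\mathbb E_{\Pi(\lambda')}f|\le2/3\quad\text{for every }O. \tag{1}$$
Then the error of $\mathfrak M$ is at least $|\lambda-\lambda'|/2$, since otherwise thresholding $\hat\mu$ at the midpoint would give a difference of at least $0.8$.

Let $P_\beta(\nu,y)$ be the law on $(0,T]$ with intensity $\nu+a\beta Y_{t-}$, where
$$Y_t=ye^{-\beta t}+\sum_{0<t_i\le t}e^{-\beta(t-t_i)} .$$
Independent superposition adds the parameters $(\nu,y)$. Since $P_\beta(0,\delta)$ is empty with probability at least $e^{-\delta}$,
$$\operatorname{TV}\big(P_\beta(\nu,y),P_\beta(\nu,y')\big)\le|y-y'|. \tag{2}$$
Put $R_\beta(\lambda)=P_\beta(\kappa\lambda,\lambda/\beta)$. Under this law, $\mathbb EY_t=\lambda/\beta$ and the mean intensity is $\lambda$ at all times. Superposition adds the parameter $\lambda$.

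**Lemma 3.** *If $T^{-2}\le\beta\le1$, $\ \mu_{\rm lower}/2\le\lambda\le\mu_{\rm upper}$ and $0<y\le L/(200\kappa)$, then*
$$\big(R_\beta(\lambda)\otimes P_\beta(0,y)\big)(\mathfrak B)\le e^{-L/10}.$$

*Proof.* Use the model $(\kappa\lambda,\ a\beta e^{-\beta t})\in\mathcal E$, and let $P$ be the law of $S$. Let $Z\le|S|$ count the clusters with $(S-\Gamma,\Gamma)\in\mathfrak B$. Privacy gives $\mathbb E[Z/|S|]\le\gamma$, with $0/0=0$. This holds even if only the cluster of a random event is protected. By (F1), Cauchy–Schwarz and (F4),
$$(P\otimes Q)(\mathfrak B)=\mathbb EZ\le\sqrt{\gamma\,\mathbb E|S|^2}\le CT^2e^{-L/2}. \tag{3}$$

Let $\pi$ be the law of the stationary state $Y_0=\sum_{t_i\le0}e^{\beta t_i}$, whose mean is $\bar y=\lambda/\beta$. Let $q$ be the intensity measure of the states at time $0$ of the individual clusters rooted before $0$. By the Markov property, on the window,
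$$P=\int P_\beta(\kappa\lambda,z)\,\pi(dz),\qquad Q\ge\int P_\beta(0,z)\,q(dz).$$
Put $\delta=e^{-L/6}$. We bound $\pi$ and $q$ from below on intervals of length $\delta$.

*The measure $\pi$.* The generator of the state is
$$\mathcal Lg(z)=(\kappa\lambda+a\beta z)\big(g(z+1)-g(z)\big)-\beta zg'(z).$$
Let $g$ vanish up to $\bar y-\delta$, rise linearly to $1$ at $\bar y$, and have slope $-1$ afterwards. Then:

- $\mathcal Lg\ge0$ below $\bar y-\delta$;
- $\mathcal Lg\ge-2\lambda/\delta$ on $(\bar y-\delta,\bar y)$;
- $\mathcal Lg(z)=\kappa\beta(z-\bar y)$ above $\bar y$.

The function $g$ is Lipschitz and the state spends no time at its corners, so stationarity gives $\mathbb E\mathcal Lg(Y_0)=0$. Therefore
$$\pi[\bar y-\delta,\bar y]\ge\frac{\delta\kappa\beta}{2\lambda}\,\mathbb E(Y_0-\bar y)_+=\frac{\delta\kappa\beta}{4\lambda}\,\mathbb E|Y_0-\bar y| .$$
The childless immigrants in $[-1,0]$ contribute an independent summand to $Y_0$. It is zero with probability at least $c$, and at least $1/e$ with probability at least $c/T$. Hence $\mathbb E|Y_0-\bar y|\ge c/T$, and $\pi[\bar y-\delta,\bar y]\ge c\delta T^{-4}$.

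*The measure $q$.* The state of a single cluster starts at $1$, jumps only upwards and tends to $0$. The mass $q[y,y+\delta]$ equals $\kappa\lambda$ times the expected time that this state spends in $[y,y+\delta]$. If the state reaches $y+1$, that time is at least $\delta/(\beta(y+1))$.

Let $p$ be the probability of reaching $y+1$. Since $a(e^{4\kappa}-1)\ge4\kappa$, the process $e^{4\kappa Y_t}$ is a submartingale for a single cluster. Optional stopping gives $e^{4\kappa}\le1+pe^{4\kappa(y+2)}$, so $p\ge c\kappa e^{-L/50}$. Using $y+1\le T^2$, we obtain $q[y,y+\delta]\ge c\delta T^{-4}e^{-L/50}$.

Combining these bounds with (2) and (3), the probability in the lemma is at most
$$2\delta+CT^{10}\delta^{-2}e^{-L/2+L/50}\le e^{-L/10}$$
for large $A$. ∎

### A.3 A Poisson sample as one cluster: proof of Theorem 1(a)

For a sequence with $N$ events, put $d_i=\log(1+1/Y_{t_i-})$. Tracking $\log Y$ and $Y$ through their jumps gives
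$$d:=\sum_id_i=\beta T+\log\frac{Y_T}y,\qquad \beta\int_0^TY_t\,dt=y+N-Y_T. \tag{4}$$

**Lemma 4.** *Let $y=b/\beta$ and $\Upsilon=d+\big(\frac N{bT}-1\big)(Y_T-y)$. For every sequence,*
$$\log\frac{dR_\beta(b)}{d\Pi(b)}\ge-a\Upsilon,\qquad \log\frac{dP_\beta(0,y)}{d\Pi(b)}\ge-\Upsilon-\kappa^2N-\kappa|Y_T-y| .$$

*Proof.* Put $\ell=\prod_i(\beta Y_{t_i-})\,e^{-\beta\int Y}$ and $\ell_0=b^Ne^{-bT}$. We first show that $\log(\ell/\ell_0)\ge-\Upsilon$. This is immediate if $N=0$.

Otherwise, $1/Y_{t_i-}=e^{d_i}-1\le d_ie^{d_i}$, so the AM–GM inequality gives $\prod_iY_{t_i-}\ge e^{-d}(N/d)^N$. Also $\ell_0\le(N/T)^Ne^{-N}$. By (4),
$$\log(\ell/\ell_0)\ge-N\log\frac d{\beta T}-d+Y_T-y .$$
Applying $\log x\le x-1$ twice gives $\log(d/(\beta T))\le(Y_T-y)/(bT)$, which proves the claim.

Since $\kappa b+a\beta Y\ge b^\kappa(\beta Y)^a$, the likelihood of $R_\beta(b)$ is at least $\ell_0^\kappa\ell^a$. This gives the first bound. The likelihood of $P_\beta(0,y)$ equals $a^Ne^{\kappa(y+N-Y_T)}\ell$, and $\log a+\kappa\ge-\kappa^2$. This gives the second. ∎

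*Proof of Theorem 1(a).* For a small absolute constant $c_0\le1/200$, set
$$m=\max\{1,\ c_0\min(L,1/\kappa)\},\qquad \beta=\frac mT,\qquad b=\min\Big\{w,\frac{c_0mL}{\kappa T}\Big\}.$$
Let $\lambda\in[\mu_{\rm lower},\mu_{\rm upper}]$. We apply Lemma 4 to both $\Pi(\lambda)$ and $\Pi(b)$. For large $A$, we have $m\le c_0L$, and in both cases the initial state satisfies $y\ge\log T$.

Under either Poisson law, $N$ has mean $my$. The variable $Y_T-y$ is a centered Poisson integral with jumps at most $1$ and variance at most $y$. By Bernstein's inequality, with probability at least $1-T^{-3}$,
$$|N-my|\le C'\sqrt{my\log T},\qquad|Y_T-y|\le C'\sqrt{y\log T},$$
where $C'$ denotes absolute constants. On this event $\Upsilon\le m+C'\log T$. For $\Pi(b)$ we also have $\kappa m\le1$ and $\kappa y\le c_0L$, so $\kappa^2N+\kappa|Y_T-y|\le C'c_0L$.

Choose $c_0$ small and then $A$ large. Outside an event of probability $2T^{-3}$, the density of $\Pi(\lambda)\otimes\Pi(b)$ with respect to $R_\beta(\lambda)\otimes P_\beta(0,b/\beta)$ is then at most $e^{L/20}$. By Lemma 3,
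$$(\Pi(\lambda)\otimes\Pi(b))(\mathfrak B)\le e^{-L/20}+2T^{-3}\le1/T .$$
Increasing the Poisson rate by $b$ therefore changes $\mathbb Ef$ by at most $1-e^{-\epsilon}+1/T$.

Take $j=\min\{\lfloor w/b\rfloor,\ \max(1,\lfloor1/(4\epsilon)\rfloor)\}$ such steps from $\mu_{\rm lower}$. Then (1) holds with separation $jb\ge c\min\{1,B_1/(\epsilon T)\}$. By (F2) and Pinsker's inequality, (1) also holds with separation $c/\sqrt T$. ∎

### A.4 Moving through decay rates: proof of Theorem 1(b)

Put $c_1=\min\{1,\mu_{\rm lower}/80\}$ and
$$b_\beta=\frac{a\beta}\kappa,\qquad\beta_*=\min\Big\{\frac L{40\kappa T},\ \frac{c_1\kappa}{\log T}\Big\}.$$
In this section $T^{-2}\le\beta\le\beta_*$, so $b_\beta\le1/\log T$.

**Lemma 5.** *If $b\in[b_\beta,2b_\beta]$ and $\lambda\in[\mu_{\rm lower}/2,\mu_{\rm upper}]$, then $(R_\beta(\lambda)\otimes R_\beta(b))(\mathfrak B)\le\epsilon^2$. Moreover, for $\lambda\in[\mu_{\rm lower},\mu_{\rm upper}]$,*
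$$\operatorname{Var}_{R_\beta(\lambda)}f\le C\epsilon^2\kappa/\beta .$$

*Proof.* Write $b=\rho b_\beta$ with $1\le\rho\le2$. Then $R_\beta(b)=P_\beta(\rho a\beta,y)$, where $y=\rho a/\kappa\le2/\kappa$. By (F2), Bernoulli's inequality and (4),
$$\frac{dR_\beta(b)}{dP_\beta(0,y)}=e^{-\rho a\beta T}\prod_i\Big(1+\frac\rho{Y_{t_i-}}\Big)\le\Big(e^{\kappa\beta T}\,\frac{Y_T}y\Big)^\rho .$$
Under $R_\beta(b)$, Markov's inequality gives $Y_T/y\le T^3$ with probability at least $1-T^{-3}$. Lemma 3 now bounds the probability of $\mathfrak B$ by
$$T^6e^{L/20-L/10}+T^{-3}\le T^{-2}\le\epsilon^2 .$$

Next let $n=\lfloor\lambda/b_\beta\rfloor\ge2$. The law $R_\beta(\lambda)$ is the superposition of $n$ independent copies of $R_\beta(\lambda/n)$. By the first claim, removing one copy changes $f$ by at most $2\epsilon^2$ in mean square. Thus (F3) bounds the variance by $2n\epsilon^2$. ∎

**Lemma 6.** *For $\lambda\in[\mu_{\rm lower},\mu_{\rm upper}]$,*
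$$\big|\mathbb E_{R_{\beta_*}(\lambda)}f-\mathbb E_{\Pi(\lambda)}f\big|\le C\epsilon\sqrt{\kappa T}\,\log T+CT^{-1/2}.$$

*Proof.* Work under $R_\beta(\lambda)$. Let $N_t$ be the counting process, $V=\beta Y$, $\Lambda=\kappa\lambda+aV$ and $dM=dN-\Lambda\,dt$. Then $V_0=\lambda$ and
$$dV=\kappa\beta(\lambda-V)\,dt+\beta\,dM,\qquad\operatorname{Var}V_t\le\min\Big\{\frac{\beta\lambda}{2\kappa},\ \beta^2\lambda T\Big\}. \tag{5}$$

The sequence is a Poisson process of families whose roots have intensity at most $\lambda$. By (F4), $\mathbb EN_T^4\le CT^{11}$. Also, $V_t$ is a constant plus a Poisson sum of non-negative terms, so its lower tail is sub-Gaussian with parameter $\operatorname{Var}V_t$. This gives
$$\mathbb P(V_t<\lambda/2)\le e^{-\lambda\kappa/(4\beta)}\le T^{-20}.$$

Let $V',\Lambda'$ be computed from the same sequence with decay rate $\beta'$ and $V'_0=\lambda$. Subtracting the equations for $V$ and $V'$ gives
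$$W_t:=V_t-V_t'=(\beta-\beta')\int_0^te^{-\beta'(t-u)}(dN_u-V_u\,du).$$
In particular $|W_t|\le|\beta-\beta'|(2N_T+\lambda T)$. Since $dN-V\,dt=dM+\kappa(\lambda-V)\,dt$, (5) also gives
$$\|W_t\|_2\le|\beta-\beta'|\Big(\sqrt{\frac\lambda{2\beta'}}+\frac{\sqrt{\kappa\beta\lambda/2}}{\beta'}\Big).$$

Now apply (F2) with $1/\Lambda'\le1/\Lambda+|W|/(\kappa\lambda)^2$. The second summand contributes $O(|\beta-\beta'|^3)$ as $\beta'\to\beta$. On $\{V_t\ge\lambda/2\}$ we have $\Lambda_t\ge\lambda/2$. On the complement, $\Lambda_t\ge\kappa\lambda$, and Cauchy–Schwarz bounds the contribution to $\mathbb E[W_t^2/\Lambda_t]$ by $(\beta-\beta')^2$. Hence
$$\limsup_{\beta'\to\beta}\frac{\operatorname{KL}(R_\beta(\lambda)\,\|\,R_{\beta'}(\lambda))}{(\beta-\beta')^2}\le\frac{CT}\beta. \tag{6}$$

Put $\bar f(\beta)=\mathbb E_{R_\beta(\lambda)}f$. Factor the difference of the two densities as $(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$, and use Cauchy–Schwarz and $\int(\sqrt p-\sqrt{p'})^2\le\operatorname{KL}$. This yields
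$$|\bar f(\beta)-\bar f(\beta')|\le\sqrt{\operatorname{KL}}\,\Big(\|f-\bar f(\beta)\|_{L^2(R_\beta(\lambda))}+\|f-\bar f(\beta)\|_{L^2(R_{\beta'}(\lambda))}\Big).$$
As $\beta'\to\beta$, the second norm tends to the first, because $f$ is bounded. By (6) and Lemma 5,
$$\limsup_{\beta'\to\beta}\frac{|\bar f(\beta)-\bar f(\beta')|}{|\beta-\beta'|}\le\frac{C\epsilon\sqrt{\kappa T}}\beta .$$
This holds at every $\beta\in[T^{-2},\beta_*]$, so $|\bar f(\beta_*)-\bar f(T^{-2})|\le C\epsilon\sqrt{\kappa T}\log T$.

Finally, at $\beta=T^{-2}$, couple $R_\beta(\lambda)$ and $\Pi(\lambda)$ by thinning one planar Poisson process. By (5), they differ with probability at most $\int_0^T\mathbb E|\Lambda_t-\lambda|\,dt\le CT^{-1/2}$. ∎

*Proof of Theorem 1(b).* The hypothesis and $\kappa T\ge1$ give $\epsilon\le1/\log T$. Put $b=b_{\beta_*}$ and $j=\min\{\lfloor w/b\rfloor,\lfloor1/(4\epsilon)\rfloor\}$.

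By Lemma 5, passing from $R_{\beta_*}(\mu_{\rm lower})$ to $R_{\beta_*}(\mu_{\rm lower}+jb)$ changes $\mathbb Ef$ by at most $2\epsilon j\le1/2$. Apply Lemma 6 at both ends. If the constant in the hypothesis is small enough, (1) holds with separation
$$jb\ge c\min\Big\{1,\ \frac L{\kappa^2\epsilon T},\ \frac1{\epsilon\log T}\Big\}=c\min\Big\{1,\frac{B_0}{\epsilon T}\Big\}.$$
The term $T^{-1/2}$ comes from part (a). ∎

### A.5 Cluster tails and proof of Lemma 1

Define $(H\varphi)(t)=\int_0^\infty h(u)\varphi(t+u)\,du$ and $U=\sum_{n\ge0}H^n$. We also write $U$ for the measure $\sum_{n\ge0}h^{*n}$, and $\langle\varphi,\Gamma\rangle=\sum_{t\in\Gamma}\varphi(t)$.

**Lemma 7.** *Let $(\mu,h)\in\mathcal D$ and $\kappa\ge1/T$. Let $|\varphi|\le\mathbf 1_{(0,T]}$, $\ \psi=U\varphi$ and $\sigma^2\ge\max\{1,\sup U(\psi^2)\}$. Then*
$$Q\big\{\langle\varphi,\Gamma\rangle\ge20L\sigma/\sqrt\kappa\big\}\le\mu\gamma T^{-2}.$$

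*Proof.* Put $\vartheta=\sqrt\kappa/(4\sigma)$ and $v(t)=\log\mathbb Ee^{\vartheta\langle\varphi,\Gamma_t\rangle}$, where $\Gamma_t$ is a cluster rooted at $t$. Let
$$\bar z=2\vartheta^2UH(\psi^2)+\kappa/8\le\kappa/4,\qquad\bar v=\vartheta\psi+\bar z .$$
Then $|\bar v|\le1$, so $e^{\bar v}-1\le\bar v+2\vartheta^2\psi^2+\kappa^2/8$. It follows that $\vartheta\varphi+H(e^{\bar v}-1)\le\bar v$. Hence
$$\exp\Big(\vartheta\sum_{\text{generations}<n}\varphi+\sum_{\text{generation }n}\bar v\Big)$$
is a supermartingale in $n$. The cluster is finite, so Fatou's lemma gives $v\le\bar v$. Together with Jensen's inequality, this shows that $z:=v-\vartheta\psi\in[0,\kappa/4]$.

Let $g=e^v-1-\vartheta\psi$. Thus $g(t)=\mathbb E[e^X-1-X]$ for $X=\vartheta\langle\varphi,\Gamma_t\rangle$. The branching equation $v=\vartheta\varphi+H(e^v-1)$ says that $z=Hg$. Therefore
$$g\le z+v^2\le(1+\kappa/2)Hg+2\vartheta^2\psi^2 .$$
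The function $g$ is bounded and $(1+\kappa/2)\int h\le1-\kappa/2$. Iterating and integrating gives
$$\int g\le4\vartheta^2\|\psi\|_2^2/\kappa\le T/(4\kappa^2).$$
Since $e^x-1-x\ge e^x/2$ for $x\ge2$, the mass in the lemma is at most $\mu T\kappa^{-2}e^{-5L}\le\mu\gamma T^{-2}$. ∎

Let $G=\sup_tU[t,t+T]$, so that $1\le G\le1/\kappa$. Taking $\varphi=\mathbf 1_{(0,T]}$ and $\sigma^2=G^2/\kappa$ gives
$$Q\{|\Gamma|\ge20LG/\kappa\}\le\mu\gamma T^{-2}. \tag{7}$$

*Proof of Lemma 1.* One event changes each coordinate of $\hat\Psi$ by at most $1/T$. The first claim is then the guarantee of the Laplace mechanism [7]. By (F1) and (F4), both coordinates have variance at most $C/T$.

Let $Y_t=\sum_{t_i\le t}e^{-(t-t_i)}$ be the stationary state, and let $\chi(u)=\mathbb Ee^{-uY_0}$. Applying the generator to $e^{-uy}$ gives $(\log\chi)'(u)=-\mu/(r(u)-\alpha)$, so $\chi(1)=e^{-\lambda J(\alpha)}$. Omitting the events before $0$ changes $Y_t$ by $Y_0e^{-t}$. Hence $\|\mathbb E\hat\Psi-\Psi(\theta)\|_\infty\le C/T$.

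Finally, $J'(\alpha)\le-\int_0^1(r(u)-1)/r(u)^2\,du<0$, so $\Psi$ is bi-Lipschitz on $\Theta$. Chebyshev's inequality completes the proof. ∎

### A.6 The test: proof of Lemma 2

The constants are chosen in the order $F,K,C_1,C_2$. Put $m=\lceil C_1L\rceil$, so that $k=Km$.

**Part 1.** Let $N_t$ be the counting process, $M$ its compensated martingale, and $Y$ the stationary state. Then
$$dY=(1-\alpha)(\lambda-Y)\,dt+dM,\qquad(1-\alpha)(N_t-\lambda t)=M_t-\alpha(Y_t-Y_0).$$
The first equation gives $\operatorname{Var}Y_0\le C$ and $\sup_{t\le\tau}|Y_t-\lambda|\le|Y_0-\lambda|+2\sup_{t\le\tau}|M_t|$. Since $\tau\ge1$, Doob's inequality and stationarity bound the mean square oscillation of $N_t-\lambda t$ on each cell by $C\tau$.

Together with $\operatorname{Var}|S|\le CT$, this gives $\mathbb E\Phi(S)^2\le CT$, with $C$ independent of $k$. Part 1 follows from Markov's and Chebyshev's inequalities for large $F$.

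**Part 2.** We show that passing the test forces a martingale to fluctuate too little.

Condition on the history before $0$, and draw two independent continuations $N,N'$. Let $D_t=N_t-N_t'$, with $D_t=0$ for $t\le0$. The background rate and the common history cancel, so the difference of the two compensated martingales is
$$X_t=D_t-\int_0^\infty h(u)D_{t-u}\,du .$$
Let $E_n$ be the event that both continuations have $n$ events and score at most $2$. Put $\omega_i=\operatorname{osc}(D;I_i)$. On $E_n$ the linear trends cancel, so $\|\omega\|_2\le R:=4F\sqrt T$.

On $E_n$, some offset $o\in\{1,\dots,K\}$ satisfies $\sum_{j=0}^{m-1}\omega_{o+jK}^2\le R^2/K$. Fix $o$, and work on the part of $E_n$ where this holds. Put $x_j=(o+jK)\tau$, and call the intervals $(x_{j-1},x_j]$, $1\le j<m$, *blocks*.

Each continuation has $n/m\pm2F\sqrt{KT}$ events in each block. As $m=o(\sqrt T)$, the two together have between $c_3T/m$ and $C_3T/m$ events in each block, where $c_3,C_3$ do not depend on $K$.

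After a backward shift by any $u\ge0$, each closed block is covered by $K+1$ cells, and each cell is used at most twice. Cells to the left of $0$ have zero oscillation. Hence
$$\sum_j\operatorname{osc}\big(D;[x_{j-1}-u,x_j-u]\big)^2\le4KR^2. \tag{8}$$

Split $X$ as
$$X_t=\int_0^\tau h(u)(D_t-D_{t-u})\,du+\Big[\Big(1-\int_0^\tau h\Big)D_t-\int_\tau^\infty h(u)D_{t-u}\,du\Big].$$
At $t=x_j$, the first term is at most $\omega_{o+jK}$ in absolute value. The bracket combines shifts of $D$ with total absolute weight at most $2/K$. By (8) and Minkowski's inequality,
$$\sum_j(X_{x_j}-X_{x_{j-1}})^2\le\frac{36R^2}K,\qquad\sum_j\operatorname{osc}(X;[x_{j-1},x_j])^2\le16KR^2 .$$

Define the predictable process $Z_t=X_{t-}-X_{x_{j-1}}$ on block $j$, and $Z_t=0$ elsewhere. Integration by parts gives
$$\sum_j(X_{x_j}-X_{x_{j-1}})^2=2\int Z\,dX+(N+N')\big((x_0,x_{m-1}]\big).$$
The last term is at least $c_3T/2$. Choose $K$ so that $36R^2/K\le c_3T/4$. Then
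$$\int Z\,dX\le-\frac{c_3T}8,\qquad\int Z^2\,d(N+N')\le\frac{C_4T^2}m,\qquad\sup|Z|\le C\sqrt T .$$

Let $g$ be $-c_3mZ/(16C_4T)$, clipped to $[-1/2,1/2]$. On our event no clipping occurs. The processes $N,N'$ have no common jumps, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. The stochastic exponential of $\int g\,dX$ is therefore at least
$$\exp\Big(\int g\,dX-\int g^2\,d(N+N')\Big),$$
which is at least $e^{cm}$ on our event. That stochastic exponential has expectation at most $1$. Markov's inequality and a union bound over $o$ give $\mathbb P(E_n\mid\text{history})\le Ke^{-cm}$.

This conditional probability is the square of $\mathbb P(s(S)\le2,\ |S|=n\mid\text{history})$. Summing over the at most $CT$ possible values of $n$ gives $\mathbb P(s(S)\le2)\le CTe^{-cm/2}$. This is at most $\gamma T^{-3}$ for large $C_1$.

**Part 3.** Write $h_0=h\mathbf 1_{[0,\tau]}$, $\ h_1=h-h_0$ and $U_0=\sum_{n\ge0}h_0^{*n}$. The measure $U_0$ has mass at most $K$.

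*Size.* View $U$ as the occupation measure of a killed random walk. Stopping the walk at its first visit to an interval of length $\tau$ shows that the interval has $U$-measure at most $U[0,\tau]=U_0[0,\tau]\le K$. Thus $G\le\min\{1/\kappa,Kk\}$, and the threshold in (7) is at most $CB_1$.

*Shape.* Monotonicity of $h$ gives $h_1*U\le K\sum_{j\ge1}h(j\tau)\le K/\tau$. From $U=U_0+U_0*h_1*U$ we get
$$U\le U_0+(K^2/\tau)\,\mathrm{Leb}. \tag{9}$$

A non-increasing kernel is a mixture of uniform densities: $h=\int x^{-1}\mathbf 1_{[0,x]}\,\rho(dx)$, with $\rho(\tau,\infty)\ge\int_\tau^\infty h$. For $\omega>0$, the real and imaginary parts of $1-\hat h(\omega)$ sum to
$$1-\int h+\int\Big(1-\frac{\sin\omega x}{\omega x}+\frac{1-\cos\omega x}{\omega x}\Big)\rho(dx).$$
The integrand is at least $c\min\{1,\omega x\}$, because it is positive, behaves like $\omega x/2$ near $0$, and tends to $1$. Consequently
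$$|1-\hat h(\omega)|\ge c\Big(1-\int_0^\tau h\Big)\min\{1,|\omega|\tau\}\ge\frac cK\min\{1,|\omega|\tau\}. \tag{10}$$

Take $\varphi=\pm\big(\mathbf 1_{(0,t]}-\frac tT\mathbf 1_{(0,T]}\big)$, so that $\langle\varphi,\Gamma\rangle=\pm\Gamma^\circ(t)$. The primitive of $\varphi$ is supported in $[0,T]$ and bounded by $T$. By Plancherel's identity and (10), $\psi=U\varphi$ satisfies
$$\|\psi\|_2^2\le C(T+T^3/\tau^2)\le CTk^2 .$$
Also $|\psi|\le G$. So (9) gives $\sup U(\psi^2)\le KG^2+(K^2/\tau)\|\psi\|_2^2\le CL^3$.

Apply Lemma 7 for both signs and all integers $t\le T$, and combine it with (7). The exceptional clusters have total $Q$-mass at most $C\gamma/T\le\gamma$. Hence, with probability at least $1-\gamma$, every cluster satisfies $|\Gamma|\le CB_1$ and $|\Gamma^\circ(t)|\le CL^{5/2}/\sqrt\kappa$ at all these times.

The counting function is monotone and $\Gamma^\circ(T)=0$, so the second bound extends to all $t\in[0,T]$ at an extra cost of $|\Gamma|/T\le CL^2$. Finally, $\Phi(\Gamma)\le2\sqrt k\,\sup|\Gamma^\circ|\le CL^3/\sqrt\kappa$. ∎

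### A.7 Proof of Theorem 2

**(a)** If $\kappa<1/T$ or $B_0\ge\epsilon T$, return a fixed point of $\Theta$. Otherwise, (7) shows that with probability at least $1-\gamma$ all clusters have at most $20B_0$ events. Use $\mathfrak M_{20B_0}$ and Lemma 1.

**(b)** The hypothesis implies $\kappa,\epsilon\ge1/T$.

*Accuracy.* If $s(S)\le1$, then $p(S)\ge1-T^{-4}$. By Lemma 1 and part 1 of Lemma 2, the error bound fails with probability at most $0.05+0.04+T^{-4}\le0.1$.

*Privacy when $\int_0^\tau h>1-1/K$.* By (F1), (F4) and part 2 of Lemma 2, the probability that $S$ or some $S-\Gamma$ has score at most $2$ is at most
$$\big(1+Q\{|\Gamma|\ge1\}\big)\gamma T^{-3}\le(1+\mu T/\kappa)\,\gamma T^{-3}\le\gamma .$$
On a sequence with score above $2$, we have $p\le T^{-4}$. Every point of $\mathcal G$ then has output probability between $(1-T^{-4})/|\mathcal G|$ and $(1+CT^{-2})/|\mathcal G|$. Any two such sequences are $\epsilon$-close.

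*Privacy when $\int_0^\tau h\le1-1/K$.* The map $\Phi$ is a seminorm. On the event in part 3 of Lemma 2, every cluster therefore satisfies
$$|s(S)-s(S-\Gamma)|\le\frac{\Phi(\Gamma)}{F\sqrt T}+\frac{C|\Gamma|}T\le\frac{CL^3}{\sqrt{\kappa T}}\le\frac\epsilon{16\log T},$$
where the last step uses the hypothesis. Both $\log p$ and $\log(1-p)$ are $(8\log T)$-Lipschitz in $s$, so the two mixture weights change by factors of at most $e^{\epsilon/2}$. By Lemma 1, so do the output probabilities of $\mathfrak M_{C_2B_1}$. Hence $S$ and $S-\Gamma$ are $\epsilon$-close. ∎

## References

[1] J. Acharya, Z. Sun, and H. Zhang. Differentially private Assouad, Fano, and Le Cam. In *Algorithmic Learning Theory*, 2021.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] P. Brémaud and L. Massoulié. Hawkes branching point processes without ancestors. *Journal of Applied Probability*, 38, 2001.

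[4] T. T. Cai, Y. Wang, and L. Zhang. The cost of privacy: rates of convergence for parameter estimation with differential privacy. arXiv:1902.04495, 2019.

[5] D. J. Daley and D. Vere-Jones. *An Introduction to the Theory of Point Processes*, volume I, 2nd edition. Springer, 2003.

[6] C. Dwork and J. Lei. Differential privacy and robust statistics. In *STOC*, 2009.

[7] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *Theory of Cryptography Conference*, 2006.

[8] M. Ghassemi, E. Kreačić, N. Dalmasso, V. K. Potluru, T. Balch, and M. Veloso. Differentially private learning of Hawkes processes. arXiv:2207.13741, 2022.

[9] R. Hall, A. Rinaldo, and L. Wasserman. Random differential privacy. *Journal of Privacy and Confidentiality*, 4(2), 2013.

[10] S. J. Hardiman, N. Bercot, and J.-P. Bouchaud. Critical reflexivity in financial markets: a Hawkes process analysis. *European Physical Journal B*, 86, 2013.

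[11] A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. *Journal of Applied Probability*, 11, 1974.

[12] M. Herrera-Marín. Minimax and adaptive inference for branching ratios under long memory. arXiv:2609.38267, 2026.

[13] T. Jaisson and M. Rosenbaum. Limit theorems for nearly unstable Hawkes processes. *Annals of Applied Probability*, 25, 2015.

[14] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[15] R. Lyons, R. Pemantle, and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability*, 23, 1995.

[16] S. Song, Y. Wang, and K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. In *SIGMOD*, 2017.

[17] S. Zuo, T. Liu, T. Zhao, and H. Zha. Differentially private estimation of Hawkes process. arXiv:2209.07303, 2022.
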